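# Complete localisation by strong hopping disorder in the Beta banded random matrix model

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study random hopping operators on $\mathbb Z^d$ with zero diagonal and entries $e^{-\beta\tau_{xy}}$, where the $\tau_{xy}$ are independent exponential variables with rates at most $|x-y|^{-d-\mu}$, $\mu>0$. This class contains the Beta banded random matrix (BBRM), which for $\mu<1$ was predicted to keep extended states near zero energy at every $\beta$. We prove that, if the rates are bounded below up to a sufficiently large finite range, then for large $\beta$ the whole spectrum is localised, spectrally and dynamically, in any dimension. In particular, the upper critical disorder of the BBRM is finite. The eigenstates decay at least exponentially in the first-passage distance, which gives the predicted bound $\exp(-c\beta\ln^\kappa\ell)$ at distance $\ell$ when $\mu<d$. Without the lower bound on the rates, we prove localisation at energies $|\lambda|>e^{-\beta v_0}$, for any fixed $v_0$ and large $\beta$. The proof expands the resolvent around a minimum-weight matching.

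## I. Introduction

Anderson's prediction [1] that a strong random potential localises all states is a theorem in every dimension [2,3], and has many extensions to long-range hopping (see [3,4]). Much less is known when only the hopping is random. Multiplying the disorder by a constant then merely changes the unit of energy, and at the band centre there is no diagonal term to expand around. Economou and Antoniou [5] argued that such disorder cannot by itself produce an Anderson transition, and simulations on the diamond lattice supported them [6]. The rigorous results known to us concern one dimension [7], or the outer parts of the spectrum [8,9].

Cao, Rosso, Bouchaud and Le Doussal [10] introduced a model in which the strength of the hopping disorder is a true parameter. Their BBRM has zero diagonal and entries $e^{-\beta\tau_{mn}}$, with $\tau_{mn}$ exponential of mean $|m-n|^{1+\mu}$. Using a mapping to long-range first-passage percolation [11,12], they predicted that localised states decay exponentially in the first-passage time. For $\mu\in(0,1)$ they also predicted that the upper critical disorder $\beta_c$, beyond which all states are localised, is infinite. Their reason was that at small energy $\lambda$ the resonant bonds, those larger than $|\lambda|$, percolate. Simulations up to $\beta=10$ agreed.

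In this work we prove the first prediction as an upper bound at large $\beta$, and we disprove the second: **the BBRM has $\beta_c<\infty$ for every $\mu>0$.** The proof works in any dimension, and also for hopping of sufficiently large finite range. So independent hopping disorder alone can localise an entire spectrum, even when no bond is missing and the resonant bonds percolate.

The classical model that governs large $\beta$ turns out to be a matching problem. The largest term of the determinant covers the lattice by monomers, dimers and odd cycles. The resolvent is a sum over excitations of this ground state, and we show that the energy of an excitation grows linearly with its size. Near zero energy, this stability comes from the presence of triangles.

Several ingredients have precedents. Pairing sites along strong bonds is the idea of strong-disorder renormalisation [13], and bipartite random hopping was related heuristically to optimal dimer coverings in [14]. Our use of memorylessness in a random linear programme follows [15]. Uniqueness and correlation decay for random matchings are studied in [16–19]; in particular, Krishnan and Ray [17] exclude infinite alternating paths by local changes of weights, including gauge transformations. Fractional moments are due to [3], and spectral averaging to [20], with a multiplicative version in [8].

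Section II defines the model and states the results. Section III proves the stability of the ground state, and Section IV deduces localisation. Two appendices contain the estimates on first-passage growth and on the dual variables of the matching problem.

## II. Beta banded random operators

### A. General definition

Let $d\ge1$ and $\mu>0$. Consider symmetric rates with

$$0\le J_{xy}\le|x-y|^{-d-\mu},\qquad x\ne y\in\mathbb Z^d. \tag{1}$$

An *edge* is a pair $e=xy$ with $J_e>0$, and $|e|=|x-y|$. We assume that the edges connect $\mathbb Z^d$. Let the $\tau_e$ be independent exponential variables of rate $J_e$. For $\beta\ge1$, set

$$Q_{xy}=e^{-\beta\tau_{xy}}\ \text{ on edges},\qquad Q_{xy}=0\ \text{ otherwise}.$$

In particular $Q_{xx}=0$. The BBRM is the case $d=1$ with equality in (1). Almost surely, $Q$ is essentially self-adjoint on finitely supported vectors (Appendix A).

The first-passage time $T(x,y)$ is the infimum of $\sum\tau_e$ over paths from $x$ to $y$. We write $D(x,y)\ge T(x,y)$ for the infimum of $\sum(1+\tau_e)$.

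### B. Main results

**Theorem 1.** *For all $d,\mu$ and $a>0$ there is $R=R(d,\mu,a)<\infty$ with the following property. Assume (1) and, for some $b>0$,*

$$J_{xy}\ge a\ \text{ if }0<|x-y|\le2,\qquad J_{xy}\ge b\ \text{ if }0<|x-y|\le R. \tag{2}$$

*Then there are $c,\beta_0>0$, depending only on $d,\mu,a,b$, such that for each $\beta\ge\beta_0$ the following holds almost surely.*

*(i) $Q$ has an orthonormal basis of eigenvectors, each satisfying*

$$|\psi(y)|\le C_\psi\, e^{-c\beta D(0,y)}.$$

*(ii) There are random $C_x$, with $\sup_x\mathbb E\,C_x^2<\infty$, such that for all $x,y$*

$$\sup_{t\in\mathbb R}|\langle\delta_y,e^{-itQ}\delta_x\rangle|\le C_x\,e^{-cD(x,y)}.$$

Condition (2) holds for the BBRM, for its analogue on $\mathbb Z^d$, and for their truncations at any range at least $R$. It fails on bipartite lattices. The next result covers those as well, outside a window around zero.

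**Theorem 2.** *Assume only (1). For every $v_0>0$ there are $c,\beta_0>0$, depending only on $d,\mu,v_0$, such that the following holds for $\beta\ge\beta_0$. With $I=\{\lambda:|\lambda|>e^{-\beta v_0}\}$, statement (i) holds in the range of $1_I(Q)$, and (ii) holds for $e^{-itQ}1_I(Q)$.*

Since $v_0$ is arbitrary, this includes energies far beyond the percolation threshold of the resonant bonds.

For $\mu<d$, Lemma 2(c) below turns (i) into

$$|\psi(y)|\le C_\psi\exp\big(-c\beta\ln^\kappa(1+|y|)\big),\qquad \kappa=\frac{\ln2}{\ln\frac{2d}{d+\mu}}>1 .$$

For $d=1$ this is the exponent predicted in [10]. Since $\mu$ can always be decreased in (1), statement (ii) keeps all moments of the position bounded in time, for every $\mu>0$. For finite range, both bounds are exponential in the Euclidean distance.

### C. Notation and two estimates

We treat the two theorems together, as *case 1* and *case 2*. Constants $c,C$ depend only on the parameters listed in the relevant theorem, and not on $\beta$. Put

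$$p=\min(1,\mu/2),\qquad J_*=\sum_{y\ne0}|y|^{p-d-\mu},$$

so that $\sum_{e\ni x}J_e|e|^p\le J_*$.

**Lemma 1.** *Let $q_e\ge0$ satisfy $\sum_{e\ni x}q_e\le q_*$ for all $x$, and let $S$ be a finite set. Consider the simple graphs with $n$ vertices which contain $S$ and whose components all meet $S$. The sum of $\prod_e q_e$ over these graphs is at most $e^{q_*n}$.*

*Proof.* Explore the graph breadth-first from $S$. Each of the $n$ vertices in turn lists those of its edges not yet listed, and the earlier lists determine whose turn it is. The sum over one list is at most $\prod_{e\ni x}(1+q_e)\le e^{q_*}$. ∎

Let $B_t(S)=\{y:T(S,y)\le t\}$. The following variants of known growth bounds [12,21] are proved in Appendix A.

**Lemma 2.** *Assume (1) and let $\delta>0$.*

*(a) $\sup_x\mathbb E\sum_y(1+|x-y|)^pe^{-\delta T(x,y)}\le C_\delta$.*

*(b) For some $c_\delta>0$, $\mathbb E\exp\big(c_\delta e^{-\delta t}|B_t(S)|\big)\le e^{|S|}$ for all $t\ge0$ and all finite $S$.*

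*(c) If $\mu<d$, then almost surely $D(0,y)\ge c\ln^\kappa|y|$ for all large $|y|$.*

## III. Relation to a matching model

### A. Covers and gauges

A *cell* is a triple $\{x,x+e_1,x+2e_1\}$ with $x_1\in3\mathbb Z$. Fix a finite union of cells $\Lambda$, and let $Q_\Lambda$ be the restriction of $Q$. Fix an energy $\lambda\ne0$ and write

$$|\lambda|=e^{-\beta v}.$$

In case 1, $v$ is any real number. In case 2 we assume $v\le v_0$. All constants will be uniform in $\Lambda$ and $v$.

Attach to each site a loop of weight $\tau_{xx}=v$. A *bond* is a loop or an edge in $\Lambda$. The nonzero entries of $Q_\Lambda-\lambda$ then have modulus $e^{-\beta\tau_e}$, where $e$ runs over bonds.

A *cover* $N$ of a set $V\subset\Lambda$ is a partition of $V$ into *blocks*, each of which is a monomer (a loop), a dimer (an edge), or an odd cycle of edges. Its weight $\tau(N)$ is the sum over its bonds, with dimers counted twice. Almost surely $\Lambda$ has a unique cover $M$ of minimal weight. Let $\pi$ be a permutation whose cycles run along the blocks of $M$.

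For $h:\Lambda\to\mathbb R$, the *slack* of a bond is

$$\Delta_{xy}=\tau_{xy}-h_x-h_y .$$

The bond is *tight* if its slack vanishes, and $h$ is *feasible* if no slack is negative. For feasible $h$, every cover of $\Lambda$ has weight at least $2\sum h_x$, with equality exactly when the cover is tight. So a tight cover of $\Lambda$ must be $M$.

A feasible $h$ that is tight on $M$ will be called a *gauge*. Gauges exist, by duality for the assignment problem [22]: symmetrise an optimal dual solution, and split the even cycles of an optimal permutation into dimers.

If $v\le0$, then $M$ consists of monomers and the only gauge is $h\equiv v/2$. If $v>0$, every gauge satisfies $h_x\le v/2$ and $h_x+h_{\pi x}\ge0$. Writing $h^\pm$ for positive and negative parts, we get

$$h_x^-\le h^+_{\pi x},\qquad |h_x|\le v/2\qquad(v>0). \tag{3}$$

The last bound degenerates as $\lambda\to0$. The next lemma replaces it.

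**Lemma 3.** *For each nonempty $S\subset\Lambda$ there is a random variable $Y(S)\ge0$ such that*

$$\sum_{x\in S}h_x^+\le Y(S)\ \text{ for every gauge},\qquad \mathbb E\,e^{cY(S)}\le C^{|S|}.$$

*It does not depend on the edges that join two sites of $S$ in different cells. In case 1, the constants depend only on $d,\mu,a$.*

In case 2 take $Y(S)=v_0|S|/2$. Case 1 is proved in Appendix B.

### B. Chains

In general there are many gauges. We select one by minimising $h_y$ at successive sites $y$. Each minimisation is stopped by a path of tight bonds, of the following kind.

A *chain over* $F\subset\Lambda$ is a self-avoiding path $z_0,\dots,z_n$ in $\Lambda\setminus F$, with $n\ge0$, together with a *closing bond* $z_nz_*$. We require one of the following:

- $z_*=z_j$ with $j\equiv n\pmod 2$, so that the chain ends in a loop or an odd cycle;
- $z_*\in F$ and $n$ is odd.

The sites of a chain have a cover made of its own bonds. For odd $n$, take the dimers $z_0z_1,\dots,z_{n-1}z_n$. For even $n$, take the dimers up to $z_{j-2}z_{j-1}$, followed by the final loop or cycle.

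A *system* $\Gamma=(\gamma^0,\dots,\gamma^k)$ is a sequence in which each $\gamma^j$ is a chain over the sites of the earlier ones. Let $V(\Gamma)$ be its set of sites. There is a unique function $h^\Gamma$ on $V(\Gamma)$ that makes all bonds of $\Gamma$ tight, and it is affine in their weights.

We say that $\Gamma$ *occurs* if $h^\Gamma$ extends to a feasible $h$ for which $\Lambda\setminus V(\Gamma)$ has a tight cover. Then $h$ is a gauge, the covers of the chains belong to $M$, and every initial segment of $\Gamma$ occurs. The empty system always occurs.

**Lemma 4.** *Almost surely, if $\Gamma$ occurs and $y\in\Lambda\setminus V(\Gamma)$, there are either one or two chains $\gamma$ starting at $y$ such that $(\Gamma,\gamma)$ occurs.*

*Proof.* Put $F=V(\Gamma)$.

*Existence.* Call a site rigid if its block in $M$ is not a dimer. If $y$ is rigid, its block is the required chain. Otherwise, let $h$ minimise $h_y$ on the compact set of gauges extending $h^\Gamma$. For each dimer site $z\notin F$, draw an arrow $z\to w$ whenever $w\ne z$ and the bond from $\pi z$ to $w$ is tight. Let $U$ be the set reachable from $y$, including $y$.

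Suppose that $U$ contains only dimer sites outside $F$. If $U\cap\pi U$ were empty, we could slightly lower $h$ on $U$ and raise it on $\pi U$, contradicting minimality. So $z,\pi z\in U$ for some $z$. An arrow $z'\to w$ within $U$ gives an arrow $\pi w\to\pi z'$. Hence $\pi y$ is reachable from $z$, and $\pi y\in U$.

In all cases, there is thus a self-avoiding arrow path $y=w_0,w_1,\dots$ and a first $l$ such that $w_l$ is in $F$, or is rigid, or belongs to $\{\pi w_0,\dots,\pi w_{l-1}\}$. The sites $w_0,\pi w_0,\dots,w_{l-1},\pi w_{l-1}$ are distinct and form a tight path. If $w_l$ is rigid and outside $F$, continue this path to $w_l$ and around its block. Otherwise close it by the bond to $w_l$.

*Multiplicity.* Let $(\Gamma,\gamma)$ occur with gauge $h$, and let $h'$ be any gauge equal to $h$ on $F$. The edges $z_iz_{i+1}$ with $i$ even belong to $M$. The others are tight for $h$ and have nonnegative slack for $h'$. Therefore $(-1)^i(h-h')(z_i)$ is nondecreasing in $i$.

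Suppose that $h'_y<h_y$. If $n$ is odd, the closing bond then has negative slack for $h'$. If $n$ is even, it has positive slack although it belongs to $M$. Both are impossible, so $h_y^{\Gamma,\gamma}$ is the minimum of $h'_y$, whichever $\gamma$ we took.

In the affine function $h_y^{\Gamma,\gamma}$, every edge of $\gamma$ has a nonzero coefficient, and no other edge touching $\Lambda\setminus F$ appears. So almost surely two such chains have the same edges. They can differ only in the orientation of the final cycle. ∎

### C. Closing a chain

Lemma 4 says that the probabilities of all chains from a given site sum to at most two. We combine this with a local change of weights that terminates a chain early.

A *checkpoint* of a chain $z_0,\dots,z_n$ is an index $m$ with $2\le m\le n$ and $m\equiv n\pmod2$. In case 2, every checkpoint is called *good*. In case 1, given a constant $K$ to be chosen later, it is good if

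$$|z_m-z_{m-2}|\le R,\qquad h(z_m)\ge-K,\qquad h(z_{m-2})\ge-K,$$

where $h$ is the function defined by the system. Let $g(\gamma)$ be the number of good checkpoints. We write $\mathbb E[\,\cdot\,;\Gamma]$ for the expectation restricted to the event that $\Gamma$ occurs.

**Lemma 5.** *There is $\eta\in(0,1]$, depending also on $K$, with the following property. For every system $\Gamma$, every $y\in\Lambda\setminus V(\Gamma)$, and every bounded function $\Phi\ge0$ of the weights of the edges of $\Gamma$,*

$$\sum_{\gamma\text{ from }y}\mathbb E\big[\Phi\,e^{\eta g(\gamma)};(\Gamma,\gamma)\big]\le4\,\mathbb E[\Phi;\Gamma].$$

*Proof.* If $v\le0$, chains that occur have no checkpoints, so let $v>0$. Put

$$\Pi_l=\sum_\gamma\mathbb E\big[\Phi\,1_{g(\gamma)\ge l};(\Gamma,\gamma)\big].$$

By Lemma 4, $\Pi_1\le\Pi_0\le2\,\mathbb E[\Phi;\Gamma]$. It suffices to prove

$$\Pi_{l+1}\le C(\Pi_l-\Pi_{l+1}),\qquad l\ge1, \tag{4}$$

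because $\Pi_l$ then decays geometrically and a small $\eta$ will do.

Fix a path $\omega=(z_0,\dots,z_m)$ from $y$ and a further site $w$. Write $z=z_m$ and $u=z_{m-2}$. For a chain $\gamma$ beginning with $\omega,w$, let $E_\gamma$ be the event that $(\Gamma,\gamma)$ occurs and that $m$ is the $l$-th good checkpoint of $\gamma$. This requires $n-m$ to be even and at least $2$. We have

$$\Pi_{l+1}\le\sum_{\omega,w,\gamma}\mathbb E[\Phi;E_\gamma].$$

We use three observations.

1. $\partial h_z/\partial\tau_{zw}$ equals $1/2$ if $zw$ lies on the final cycle of $\gamma$, and $1$ otherwise. The difference $h_u-h_z$ does not depend on $\tau_{zw}$.
2. The tail $\gamma'=(z_{m+1},\dots,z_n)$ has an even number of sites. With the old closing bond, it is a chain over $V(\Gamma)\cup\omega$.
3. *Shifting* $z$ by $r\ge0$ means adding $r$ to $h_z$ and to the weights of all edges at $z$. This preserves $\Phi$ and all edge slacks, and it preserves occurrence provided that $h_z+r\le v/2$. It multiplies the probability density by at least $e^{-J_*r}$. The same holds at $u$.

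*Case 1: closing with a triangle.* On $E_\gamma\cap\{h_z<0\}$, shift $z$ by $-2h_z\le2K$, as (3) allows. This map is an affine involution, so it preserves volume. It also preserves the set of good checkpoints. Doing the same at $u$, we obtain

$$\mathbb E[\Phi;E_\gamma]\le(1+e^{2KJ_*})^2\,\mathbb E[\Phi;E^+_\gamma],\qquad E_\gamma^+=E_\gamma\cap\{h_u,h_z\ge0\}.$$

Since $m$ is good, $J_{uz}\ge b$. The edge $uz$ does not belong to $(\Gamma,\gamma)$. On $E_\gamma^+$, change two weights:

$$\tau'_{uz}=h_u+h_z,\qquad \tau'_{zw}=\tau_{zw}+\frac{J_{uz}}{J_{zw}}\,(\tau_{uz}-h_u-h_z).$$

The new weights are nonnegative and $\sum J_e\tau_e$ is unchanged, so the density is unchanged. By observation 1, this affine map has Jacobian of modulus

$$\frac{J_{uz}}{J_{zw}}\,\frac{\partial(h_u+h_z)}{\partial\tau_{zw}}\ge\frac b{J_{zw}}.$$

The old gauge remains feasible, and $uz$ is now tight. Let $\bar\omega$ be the chain $\omega$ closed by the edge $zu$.

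*Case 2: closing with a loop.* On $E_\gamma$ put $r=v/2-h_z\in[0,v_0]$. Shift $z$ by $r$, and then add $r/J_{zw}$ to $\tau_{zw}$. The density is multiplied by at least $e^{-(J_*+1)v_0}$. The linear part of this map is a rank-one perturbation of the identity, with determinant

$$1-\Big(1+\frac1{J_{zw}}\frac{\partial h_z}{\partial\tau_{zw}}\Big),$$

whose modulus is at least $1/(2J_{zw})$. The shifted gauge is feasible, and the loop at $z$ is now tight. Let $\bar\omega$ be $\omega$ closed by this loop.

*Conclusion.* In both cases, the system $(\Gamma,\bar\omega,\gamma')$ occurs for the new weights, $g(\bar\omega)=l$, and $\Phi$ is unchanged. Apply Lemma 4 to $(\Gamma,\bar\omega)$ and the site $w$. It shows that, for fixed $\omega$ and $w$, almost every configuration is obtained from at most two chains $\gamma$. Changing variables gives

$$\sum_\gamma\mathbb E[\Phi;E_\gamma]\le CJ_{zw}\,\mathbb E\big[\Phi\,1_{g(\bar\omega)=l};(\Gamma,\bar\omega)\big].$$

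Summing over $w$ and then over $\omega$ proves (4). ∎

### D. Stability of the ground state

A *polymer* from $x$ to $y$ is a triple $\mathsf P=(V,N,P)$ such that:

- $N$ is a cover of $V\subset\Lambda$;
- $P$ partitions $V$ into a directed self-avoiding path from $x$ to $y$ (a single site if $x=y$) and directed cycles of bonds, with lengths one and two allowed;
- the graph $N\cup P$ is connected.

Its energy and size are

$$\mathcal E(\mathsf P)=\tau(P)-\tau(N),\qquad \|\mathsf P\|=|V|+\sum_e\tau_e .$$

Here $\tau(P)$ counts bonds with multiplicity, and the last sum runs over the distinct edges of $N\cup P$, without loops. Note that $\|\mathsf P\|\ge D(x,y)$.

Call a random variable $Z\ge0$ *tame* if $\mathbb E\,e^{cZ}\le C$, uniformly in $\Lambda$, $v$ and $x$. Sums and constant multiples of tame variables are tame. If $\Omega\geq 0$ and $\mathbb E\,\Omega\le C$, then $\ln^+\Omega$ is tame. Below, $Z$ denotes a tame variable that may change from line to line.

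**Proposition 6.** *With a suitable $R(d,\mu,a)$ in case 1, there is $c_1>0$ such that, for every $x\in\Lambda$, almost surely*

$$\mathcal E(\mathsf P)\ge2c_1\|\mathsf P\|-Z$$

*simultaneously for all polymers from $x$ with $N\subset M$.*

*Proof.* Let $\Gamma=(\gamma^0,\dots,\gamma^k)$ be a system starting at $x$, and number its sites in order of appearance. An *exploration* is such a system together with edges $f_1,\dots,f_k$, where $f_j$ joins the first site of $\gamma^j$ to the site numbered $i_j$ in an earlier chain. We require that $i_1\le\dots\le i_k$, and that no site lies on more than two of the $f_j$.

The $f_j$ are not bonds of $\Gamma$, because a chain never closes on an earlier one from its first site. Together with the paths of the chains, they form a spanning tree $\mathcal T$ of $F=V(\Gamma)$, with degrees at most four. Using $h=h^\Gamma$, put

$$\Sigma=\sum_j\Delta_{f_j},\qquad H=\sum_{z\in F}h_z^+,\qquad g=\sum_jg(\gamma^j).$$

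Steps 1–3 prove bounds that hold simultaneously for all explorations that occur.

*Step 1: long edges and large values of $h$ are rare.* With $c$ from Lemma 3, consider the sum over all trees $\mathcal T\ni x$ in $\Lambda$, with vertex set $F$,

$$\Omega=\sum_{\mathcal T}\exp\Big(cY(F)+p\sum_{e\in\mathcal T}\ln|e|-\frac c8\,\tau(\mathcal T)-C'|F|\Big).$$

Bound $e^{-c\tau_e/8}$ by one for edges inside a cell. The other such factors are independent of $Y(F)$ and have mean at most $8J_e/c$. By Lemmas 1 and 3, $\mathbb E\,\Omega\le1$ if $C'$ is large.

For an exploration that occurs, $H\le Y(F)$ and $\tau(\mathcal T)\le4H+\Sigma$. Hence

$$H+\sum_{e\in\mathcal T}\ln|e|\le C_0(|F|+\Sigma)+Z. \tag{5}$$

In case 1, $C_0\ge1$ depends only on $d,\mu,a$. We now fix

$$K=8C_0,\qquad R=2e^{4C_0}.$$

*Step 2: there are many good checkpoints.* There are at least $|F|/2-k-1$ checkpoints. Bad ones exist only in case 1 with $v>0$. Then (3) shows that at most $H/K$ sites of $F$ have $h<-K$, and each of them spoils at most two checkpoints. Any other bad checkpoint is preceded, within two steps, by an edge longer than $R/2$. By (5), the number of bad checkpoints is at most

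$$\frac{2H}K+\frac{\sum_{e\in\mathcal T}\ln|e|}{\ln(R/2)}\le\frac{|F|+\Sigma}4+Z.$$

Therefore, in both cases,

$$|F|/4\le g+k+\Sigma+Z. \tag{6}$$

*Step 3: good checkpoints must be paid for by slack.* Both ends of $f_j$ lie in $F$. So the event that $\Gamma$ occurs involves the weight of $f_j=zz'$ only through the condition $\tau_{zz'}\ge h^\Gamma_z+h^\Gamma_{z'}$. By memorylessness, for every $\sigma>0$,

$$\mathbb E\big[e^{\eta g-\sigma\Sigma};\Gamma\big]\le\prod_j\frac{J_{f_j}}\sigma\ \mathbb E\big[e^{\eta g};\Gamma\big].$$

Fix $k$ and $i_1,\dots,i_k$. Sum over $\gamma^k$ using Lemma 5, then over its first site, then over $\gamma^{k-1}$, and so on. The result is at most $4(4J_*/\sigma)^k$. Moreover $|F|\ge i_k$, and

$$\sum_{i_1\le\dots\le i_k}e^{-\eta i_k/8}\le(1-e^{-\eta/8})^{-k}.$$

For a large constant $\sigma$, the sum of $e^{\eta g+k-\sigma\Sigma-\eta|F|/8}$ over the explorations that occur thus has bounded mean. This gives

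$$\eta g+k\le\eta|F|/8+\sigma\Sigma+Z.$$

Combining this with (6), and then with (5), we obtain

$$|F|+H\le C\,\Sigma+Z. \tag{7}$$

*Step 4: exploring a polymer.* Let $\mathsf P$ go from $x$ to $y$, with $N\subset M$. Start with a chain from $x$ given by Lemma 4. The explored set $F$ is always a union of blocks of $M$. So, as long as $V\not\subset F$, some edge of $P$ joins $F$ to $V\setminus F$. Choose such an edge whose end in $F$ has the least number, and add a chain from its other end.

This produces an exploration that occurs, with $V\subset F$ and all $f_j$ in $P$. Let $h$ be a gauge extending $h^\Gamma$, and let $\Delta(P)\ge\Sigma$ be the total slack of $P$. Since $N$ is tight, (7) gives

$$\mathcal E(\mathsf P)=\Delta(P)-h_x-h_y,\qquad \|\mathsf P\|\le|F|+4H+\Delta(P)\le C_1\Delta(P)+Z. \tag{8}$$

It remains to bound the end terms. By Lemmas 3 and 2(a), the sums

$$\sum_{y\in\Lambda}e^{cY(\{y\})}(1+|x-y|)^{-d-1},\qquad\sum_y(1+|x-y|)^pe^{-\delta T(x,y)}$$

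have bounded means. Taking $\delta$ small, we get for all $y\in\Lambda$, including $y=x$,

$$h_y\le C\ln(1+|x-y|)+Z\le\frac{T(x,y)}{2C_1}+Z.$$

As $T(x,y)\le\|\mathsf P\|$, (8) yields $\mathcal E(\mathsf P)\ge\|\mathsf P\|/(2C_1)-Z$. ∎

## IV. Localisation

### A. Polymer expansion of the resolvent

Let $A=Q_\Lambda-\lambda$, which is almost surely invertible, and $G=A^{-1}$. By Cramer's rule, $G_{yx}\det A$ is a signed sum over partitions of $\Lambda$ into a path from $x$ to $y$ and cycles. Superimpose such a partition on $M$, and let $V$ be the component of $x$. The part inside $V$ is a polymer, and the sum over the part outside is $\det A_{\Lambda\setminus V}$. Therefore

$$|G_{yx}|\le\sum_{\mathsf P:x\to y,\ N\subset M}e^{-\beta\mathcal E(\mathsf P)}\rho_N,\qquad \rho_N=e^{-\beta\tau(N)}\left|\frac{\det A_{\Lambda\setminus V}}{\det A}\right|. \tag{9}$$

The factor $\rho_N$ accounts for cancellations in the determinant.

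**Lemma 7.** *For every deterministic cover $N$ of $V\subset\Lambda$ and every $\beta\ge1$, we have $\mathbb E\,\rho_N^{1/4}\le C^{|V|}$. This holds for arbitrary rates, with $C$ depending only on an upper bound for $\sup_x\sum_yJ_{xy}$.*

*Proof.* Give each edge of $N$ and each monomer of $N$ a variable in $[1,2]$. There are $n\le|V|$ variables, denoted collectively by $t$. Define $Q(t)$ by multiplying each edge of $N$ by its variable, and the row and column of each monomer by its variable.

This lowers the weights by deterministic amounts $\vartheta_e\ge0$ with $\sum J_e\vartheta_e\le C|V|$. By memorylessness, $\mathbb E f(Q)\le C^{|V|}\,\mathbb E f(Q(t))$ for every $f\ge0$. The numerator of $\rho_N$ increases by a factor of at most $2^{|V|}$.

The polynomial $\mathcal D(t)=\det(Q_\Lambda(t)-\lambda)$ has degree at most two in each variable. Consider the monomial of degree two in the dimer variables, one in the cycle variables, and zero in the monomer variables. Only permutations that run along $N$ on $V$ contribute to it, and the two orientations of an odd cycle contribute equally. Its coefficient therefore has modulus at least $e^{-\beta\tau(N)}|\det A_{\Lambda\setminus V}|$.

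Any coefficient $\alpha$ of such a polynomial satisfies

$$\int_{[1,2]^n}|\mathcal D(t)|^{-1/4}\,dt\le C^n|\alpha|^{-1/4}.$$

For $n=1$, factorise and use Cauchy–Schwarz with $\int_1^2|t-z|^{-1/2}dt\le C(1+|z|)^{-1/2}$. The general case follows by integrating one variable at a time. Averaging over $t$ proves the lemma. ∎

*Remark.* Take the nearest-neighbour lattice with unit rates, and a box $\Lambda$ with a dimer cover $N$. The same proof applies at $\lambda=0$ and gives $\mathbb E\ln|\det Q_\Lambda|\ge-C\beta|\Lambda|$. Since $\|Q_\Lambda\|\le2d$, the window excluded in Theorem 2 contains an expected fraction at most $C_d/v_0$ of the eigenvalues.

Define the weighted norm

$$\|\phi\|_x=\sup_y e^{c_1\beta D(x,y)}|\phi(y)|.$$

**Proposition 8.** *There are $c_2,\beta_0>0$ such that, for $\beta\ge\beta_0$ and $s=c_2/\beta\le1/8$,*

$$\mathbb E\,\|(Q_\Lambda-\lambda)^{-1}\delta_x\|_x^{\,s}\le C.$$

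*This holds for all $\Lambda$ and $x\in\Lambda$, with any $\lambda\ne0$ in case 1 and any $|\lambda|\ge e^{-\beta v_0}$ in case 2.*

*Proof.* The graph of a polymer has degrees at most four. Weighting the law by $\prod e^{-\tau_e}$ over its edges increases their rates by one, with normalising factor $\prod J_e/(1+J_e)$. Lemma 7 therefore gives

$$\mathbb E\Big[\rho_N^{1/4}\prod_e e^{-\tau_e}\Big]\le C^{|V|}\prod_eJ_e .$$

At most $30^{|V|}$ polymers share the same graph. By Lemma 1, for a large constant $C_2$, the sum over all polymers from $x$,

$$\Xi=\sum_{\mathsf P}e^{-C_2\|\mathsf P\|}\rho_N^{1/4},$$

has mean at most one. If $c_1\beta\ge4C_2$, then (9) and Proposition 6 give

$$\|G\delta_x\|_x\le e^{\beta Z}\sum_{\mathsf P}e^{-c_1\beta\|\mathsf P\|}\rho_N\le e^{\beta Z}\,\Xi^4 .$$

Take $c_2$ small and apply Cauchy–Schwarz. ∎

### B. Decay of the localised states

Let $I=\mathbb R$ in case 1, and let $I$ be as in Theorem 2 in case 2. Fix $x$. Let $\psi_k$ be the normalised nonzero projections of $\delta_x$ onto the eigenspaces of $Q_\Lambda$, with eigenvalues $\lambda_k$. Put

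$$\Theta_k=\frac{\|\psi_k\|_x}{\psi_k(x)},\qquad X_\Lambda=\sum_{\lambda_k\in I}\psi_k(x)^2\,\Theta_k^{s/2}.$$

**Lemma 9.** *For $\beta\ge\beta_0$, we have $\mathbb E X_\Lambda\le C_\beta$, uniformly in $\Lambda$ and $x$.*

*Proof.* In case 1, zero is almost surely not an eigenvalue. Indeed the cells are triangles, so $\det Q_\Lambda$ is a nonzero polynomial in the entries. In both cases we may thus restrict to $\lambda\ne0$.

The variable $\xi=\min_y\tau_{xy}$ is exponential. It is independent of the differences $\tau_{xy}-\xi$ and of all other weights, and we condition on these. Then $r=e^{2\beta\xi}$ has density $\varrho(r)=\nu r^{-1-\nu}1_{r\ge1}$, with $\nu\le J_*$. Separating the site $x$, write

$$Q_\Lambda=\begin{pmatrix}0&r^{-1/2}q^{\mathsf T}\\ r^{-1/2}q&Q'\end{pmatrix},$$

where $q$ and $Q'$ do not depend on $r$. Define the following rational functions of $\lambda$:

$$\phi=(Q'-\lambda)^{-1}q,\qquad r_0=-\langle q,\phi\rangle/\lambda,\qquad \chi_r=(1,-r^{-1/2}\phi).$$

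Direct computation gives

$$\lambda\,G\delta_x=\frac r{r_0-r}\,\chi_r. \tag{10}$$

The functions $\phi$ and $\langle q,\phi\rangle$ have the same poles. Taking residues in (10), the nonzero $\lambda_k$ are the solutions of $r_0(\lambda)=r$. At these points

$$\psi_k=\psi_k(x)\chi_r,\qquad\psi_k(x)^{-2}=1+\|\phi\|_2^2/r=|\lambda r_0'(\lambda)|/r .$$

For a Borel set $I'\subset I\setminus\{0\}$, changing variables from $r$ to $\lambda$ gives

$$\int\varrho(r)\sum_{\lambda_k\in I'}\psi_k(x)^2\Theta_k^s\,dr=\int_{I'\cap\{r_0\ge1\}}r_0\,\varrho(r_0)\,\|\chi_{r_0}\|_x^s\,\frac{d\lambda}{|\lambda|}.$$

Here the norm of $\chi_r$ uses the distance $D$ at the value $r$, and this distance increases with $r$. For $r_0<r\le2r_0$ we have $\varrho(r)\ge c\varrho(r_0)$ and, by (10), $|\lambda|\,\|G\delta_x\|_x\ge\|\chi_{r_0}\|_x/2$. Hence

$$r_0\,\varrho(r_0)\,\|\chi_{r_0}\|_x^s\le C|\lambda|^s\int\varrho(r)\,\|G\delta_x\|_x^s\,dr.$$

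Removing the conditioning and using Proposition 8, we find

$$\mathbb E\sum_{\lambda_k\in I'}\psi_k(x)^2\Theta_k^s\le C\int_{I'}|\lambda|^{s-1}d\lambda.$$

Since $\Theta_k\ge1$, this bounds the part of $\mathbb E X_\Lambda$ with $|\lambda_k|\le1$. The shell $2^{j-1}<|\lambda|\le2^j$ has expected spectral mass at most $C4^{-j}$, because $\mathbb E\|Q\delta_x\|_2^2\le J_*$. By Cauchy–Schwarz it contributes at most $C2^{js/2-j}$, which is summable. ∎

*Proof of Theorems 1 and 2.* Let $\Lambda$ increase to $\mathbb Z^d$. By essential self-adjointness, $Q_\Lambda\to Q$ in the strong resolvent sense. By Fatou's lemma, $X=\liminf X_\Lambda$ has mean at most $C_\beta$. Fix a realisation and a subsequence along which $X_\Lambda\to X<\infty$. The function $W(y)=e^{-c_1\beta D(x,y)}$ is in $\ell^2$, by Lemma 2(a).

Let $f$ be continuous, with compact support in $I$ and $|f|\le1$. For $L\ge1$, orthogonality gives

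$$\Big\|f(Q_\Lambda)\delta_x-\sum_{k:\ \Theta_k\le L}f(\lambda_k)\psi_k(x)\psi_k\Big\|_2\le X_\Lambda^{1/2}L^{-s/4}. \tag{11}$$

Each vector in the sum satisfies $|\psi_k|\le L\psi_k(x)W$. Hence $\psi_k(x)\ge1/(L\|W\|_2)$, and there are at most $L^2\|W\|_2^2$ terms. Along a further subsequence, those with $f(\lambda_k)\ne0$ converge in $\ell^2$, and their eigenvalues converge in $I$. The limits solve the eigenvalue equation site by site. By essential self-adjointness they are eigenvectors of $Q$, and they are bounded by $LW$.

Letting $L\to\infty$, we see that $f(Q)\delta_x$ lies in the closed span of the eigenvectors with eigenvalue in $I$ and finite norm $\|\cdot\|_x$. These norms are equivalent for different $x$, and the vectors $f(Q)\delta_x$ span a dense subspace of the range of $1_I(Q)$. Orthonormalising within each eigenspace proves (i).

Next, (11) also gives

$$|\langle\delta_y,f(Q)\delta_x\rangle|\le LW(y)+X^{1/2}L^{-s/4}.$$

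With $L=W(y)^{-1/2}$, the right side is at most $(1+X^{1/2})e^{-c_1c_2D(x,y)/8}$, uniformly in $f$. Letting $f$ tend pointwise to $e^{-it\lambda}1_I(\lambda)$ proves (ii). ∎

## V. Conclusion

We have shown that the BBRM is completely localised at large $\beta$, as are its analogues satisfying (1) and (2) in any dimension. Percolation of resonant bonds does not produce a mobility edge there. The resonances are resolved by a matching, whose excitations cost an energy proportional to their size [Section III], and this cost controls the eigenstates [Section IV].

The threshold $\beta_0$ given by the proof is very large, so there is no conflict with the simulations of [10]. We have proved only upper bounds on the eigenstates, and nothing about extended states at small $\beta$. The band centre of the nearest-neighbour triangular and face-centred cubic lattices also remains open. These lattices have many odd cycles, but a chain need not have the chord used in Lemma 5.

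## Appendix A: First-passage growth and self-adjointness

*Proof of Lemma 2.* By monotonicity in the rates, we may assume equality in (1). The ball $B_t(S)$ is a Markovian epidemic in which $x$ infects $y$ at rate $J_{xy}$. It can be coupled inside the union of independent epidemics started from the points of $S$, since this union infects each healthy site at least as fast.

(a) Write $B_t=B_t(\{0\})$, $m_0(t)=\mathbb E|B_t|$ and $m_1(t)=\mathbb E\sum_{y\in B_t}|y|^p$. Both means are finite, because a given path of $n$ edges has time at most $t$ with probability at most $t^n\prod J_e/n!$. As $|\cdot|^p$ is subadditive, the coupling gives

$$m_0(t+t')\le m_0(t)m_0(t'),\qquad m_1(kt)\le k\,m_1(t)\,m_0(t)^{k-1}.$$

So $\alpha=\lim t^{-1}\ln m_0(t)$ exists, and $m_1(t)\le e^{(\alpha+o(1))t}$. On the other hand, $m_0(t)\le(2L+1)^d+L^{-p}m_1(t)$ for all $L\geq1$. Choosing $L=e^{\alpha t/(d+p)}$ gives $\alpha\le\alpha d/(d+p)$. Thus $\alpha=0$, and (a) follows.

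(b) Choose $t_0$ with $m:=2m_0(t_0)\le e^{\delta t_0}$. The variable $|B_{t_0}|$ is dominated by a Yule process at time $t_0$, so it has an exponential moment. Hence there is $\theta_0\in(0,1]$ such that $\mathbb E\,e^{\theta|B_{t_0}|}\le e^{m\theta}$ for $0\le\theta\le\theta_0$. Iterating with the coupling gives

$$\mathbb E\exp\big(\theta_0m^{-k}|B_{kt_0}(S)|\big)\le e^{\theta_0|S|}.$$

This proves (b), with $c_\delta=\theta_0e^{-\delta t_0}$.

(c) We follow the longest-edge argument of [21]. Let $D'\le D$ be the distance with edge lengths $\lceil\tau_e\rceil$. For integers $u\ge1$, let $n(u)=\mathbb E\,\#\{y:D'(0,y)<u\}$, so that $n(1)=1$. A path to $y\ne0$ of length less than $u$ has an edge with $|e|\ge|y|/u$ and $\tau_e\le u$. The van den Berg–Kesten inequality gives

$$\mathbb P(D'(0,y)<u)\le u\Big(\frac u{|y|}\Big)^{d+\mu}\sum_{u_1+u_2=u}n(u_1)n(u_2). \tag{A1}$$

Put $\theta=d/(d+\mu)$ and $\zeta=1/\kappa$, so that $2^\zeta=2\theta$. Summing the minimum of (A1) and one over $y$, we get for $u\ge2$

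$$\ln n(u)\le C\ln u+\theta\max_{u_1+u_2=u}\big(\ln n(u_1)+\ln n(u_2)\big).$$

We claim that $\ln n(u)\le C'(u^\zeta-u^{\zeta/2})$ for large $C'$. Let $\varphi_\zeta(t)=\theta(t^\zeta+(1-t)^\zeta)$, which is at most one on $[0,1]$. The induction step requires that $C'$ times the left side below, at $t=u_1/u$, exceed $C\ln u$:

$$u^\zeta(1-\varphi_\zeta)+u^{\zeta/2}(\varphi_{\zeta/2}-1)\ge u^{\zeta/2}\big[(2^{\zeta/2}-1)(1-\varphi_\zeta)+\varphi_{\zeta/2}-\varphi_\zeta\big].$$

The bracket is continuous and strictly positive on $[0,1]$, which proves the claim. For $u=\lceil c\ln^\kappa|y|\rceil$ with $c$ small, (A1) is now $O(|y|^{-d-\mu/2})$. The Borel–Cantelli lemma gives (c). ∎

*Self-adjointness.* Expand $\|Q^n\delta_x\|_2^2$ over walks of length $2n$. A step to a visited site has at most $2n$ choices and weight at most one. Steps to new sites use distinct edges, and $\mathbb E\,Q_e\le J_e$. Hence

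$$\mathbb E\|Q^n\delta_x\|_2^2\le(2n+J_*)^{2n}.$$

Since the entries are nonnegative, truncation and monotone convergence place each $Q^n\delta_x$ in the domain of the closure of $Q$. Almost surely, every $\delta_x$ is therefore an analytic vector. A symmetric operator with a total set of analytic vectors is essentially self-adjoint, by Nelson's theorem [23].

## Appendix B: Uniform bound on the gauges

We prove Lemma 3 in case 1, using only (1) and the first half of (2). The idea is as follows. A large value of $h$ forces two very negative values in its cell, and their partners in $M$ have large values again. This doubling is incompatible with the subexponential growth of Lemma 2.

We may assume $v>0$, since otherwise $h^+=0$. Enlarge $S$ to a union of cells, and regard it as a set of cells. Let $\tau_\triangle$ be the sum of the three edge weights in a cell $\triangle$.

Give each pair of cells the least weight of an edge between them. When the cells are indexed by $\mathbb Z^d$, these weights are independent exponentials with rates at most $9|i-j|^{-d-\mu}$. So Lemma 2 applies to them after a change of time. Let $\ell(x)$ be the resulting first-passage distance from $S$ to the cell of $x$, and let $B_t$ be the set of cells with $\ell\le t$.

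For a gauge $h$ and $r\ge0$, define

$$t_x=(\ell(x)/2-r)^+,\qquad \alpha_x=(h_x-t_x)^+,\qquad\bar\alpha_x=(-h_x-t_x)^+ .$$

The threshold $t_x$ is constant on each cell. Inside a cell, $\alpha-\bar\alpha$ is thus an odd, nondecreasing, 1-Lipschitz function of $h$, so it still satisfies the three edge constraints. It follows that

$$2\sum_{x\in\triangle}\alpha_x\le\sum_{x\in\triangle}\bar\alpha_x+2\tau_\triangle . \tag{B1}$$

Indeed, if only one $\alpha_x$ is positive, add the two constraints at $x$. If at least two are positive, then $\sum\alpha_x\le\tau_\triangle$.

If $\bar\alpha_w>0$, then $w$ is not a monomer. Since $h_{\pi w}=\tau_{w,\pi w}-h_w$ and $t_{\pi w}\le t_w+\tau_{w,\pi w}/2$, we have

$$\alpha_{\pi w}\ge\bar\alpha_w+\tfrac12\tau_{w,\pi w}. \tag{B2}$$

Let $U_r$ be the smallest set of cells that contains $S$ and contains the cell of $\pi w$ for each of its sites $w$ with $\bar\alpha_w>0$. It increases with $r$. Let $\mathcal H(r)$ be the sum of $\alpha_x$ over its sites.

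Adding the cells one at a time gives a spanning forest $\mathcal F$ of $U_r$, with one cell of $S$ in each component. Its edges correspond to distinct sites $w$ with $\bar\alpha_w>0$. Summing (B2) gives $\sum\bar\alpha_w+\tau(\mathcal F)/2\le\mathcal H(r)$. Together with (B1), this yields

$$\mathcal H(r)\le2\sum_{\triangle\in U_r}\tau_\triangle-\tfrac12\tau(\mathcal F)\le Y_1+C_3|U_r\setminus S|, \tag{B3}$$

where

$$Y_1=\max_{\mathcal F}\Big(2\sum_{\triangle\in U}\tau_\triangle-\tfrac12\tau(\mathcal F)-C_3|U\setminus S|\Big)\ge0 .$$

The maximum runs over all forests of cells of $\Lambda$, with vertex set $U\supset S$ and one cell of $S$ in each component.

Take $c=a/4$, so that $\mathbb E\,e^{2c\tau_\triangle}\le8$. Bounding the maximum by a sum and using Lemma 1, we get for large $C_3$

$$\mathbb E\,e^{cY_1}\le\sum_{n\ge|S|}C^ne^{-cC_3(n-|S|)}\le2\,C^{|S|}.$$

By (B2), each cell of $U_r\setminus S$ has a site with $\alpha_x>0$. If that cell is outside $B_{2r}$, this $\alpha_x$ grows with $r$ at unit speed. The function $\mathcal H$ is bounded and nondecreasing, and (B3) shows that almost everywhere

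$$\mathcal H'(r)\ge|U_r\setminus S|-|B_{2r}|\ge\frac{\mathcal H(r)-Y_1}{C_3}-|B_{2r}| .$$

Multiply by $e^{-r/C_3}$ and integrate; the jumps of $\mathcal H$ have the favourable sign. We obtain

$$\sum_{x\in S}h_x^+\le\mathcal H(0)\le Y_1+\int_0^\infty e^{-r/C_3}|B_{2r}|\,dr=:Y(S).$$

Lemma 2(b), with $\delta=1/(4C_3)$, and Jensen's inequality give the required exponential moment for the integral. Cauchy–Schwarz then gives it for $Y(S)$. Neither term depends on $h$, on $v$, or on the edges between two cells of $S$. ∎
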